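# Tight Lower Bounds on $k$ Points for $k$ Given Moments Characterize the $\alpha$-Divergences with $0\le\alpha\le1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two probability measures on the real line have given variances and given distinct means, their squared Hellinger distance, relative entropy and chi-squared divergence are smallest for a pair on two points. We determine the $f$-divergences for which this phenomenon persists at all higher orders. If the first $k$ moments of both measures are given, with $k$ even, no divergence can always do with fewer than $k$ points. Let $f$ be any non-affine convex function. We prove that pairs on $k$ points reach the tight lower bound, at least in the limit, for every even $k$ and all values of the moments, if and only if the divergence is a positive multiple of an $\alpha$-divergence with $0\le\alpha\le1$. The Hellinger distance and the relative entropy therefore have this property, while the chi-squared, Jensen–Shannon and Jeffreys divergences do not.

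## I. Introduction

Lower bounds for divergences in terms of moments show how well two probability measures can be distinguished when little is known about them. For given variances and given distinct means, the tight bound is attained on a common 2-point set for the chi-squared divergence [1], the relative entropy [2] and the squared Hellinger distance [3]. Nishiyama [3] named this the *lower bound condition*, and asked which $f$-divergences and which $\alpha$-divergences satisfy it. He later showed that the answer to the second question is $\alpha\in[-1,2]$ [4]. Salazar [5] proved the condition for every operator convex $f$, so it holds on an infinite-dimensional cone of divergences. For general moment constraints, Bach [6] studied the tight bound as a convex program and gave computable relaxations.

In this note, we impose the lower bound condition at every even order: $k$ moments of each measure should require only $k$ points in total. This is the analogue of Gaussian quadrature for a pair of measures. We show that it leaves exactly the $\alpha$-divergences with $0\le\alpha\le1$. No smoothness or growth condition on $f$ is assumed. Thus the two questions of [3], when asked for all orders together, have the same answer. We do not classify the functions that satisfy the condition for $k=2$ alone.

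Known characterizations of $\alpha$-divergences and related families start from an identity, such as a Bregman representation [7] or a rule for product measures [8]. Our hypothesis only counts the points of extremal pairs.

Sufficiency follows by carrying the root-counting argument of [3] and [4, Appendix A] to higher degrees. The main work is necessity. By duality, the hypothesis limits how often a polynomial curve in the plane can touch the graph of the Legendre transform of $f$. From these limits we deduce that the transform and its inverse extend to entire functions in suitable coordinates, which determines $f$. We use the classical duality between moments and one-sided approximation [9], [10]. The passage from one-sided inequalities to analyticity is in the spirit of Bernstein [11].

## II. Lower bounds on $k$ points

### A. Preliminaries

Throughout, $f:(0,\infty)\to\mathbb R$ is convex and not affine, and $f(1)=0$. A *pair* is a pair of Borel probability measures on $\mathbb R$, and $m,n$ are positive integers.

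**Definition 1.** If $P,Q$ have densities $p,q$ with respect to $\mu$, their *$f$-divergence* is
$$D_f(P\|Q):=\int q\,f(p/q)\,d\mu ,$$
where $f(0):=f(0+)$, $0f(0/0):=0$, and $0f(p/0):=p\lim_{t\to\infty}f(t)/t$ for $p>0$.

The divergence is jointly convex and is lower semicontinuous under weak convergence [12]. With $\tilde f(t):=tf(1/t)$, we have $D_{\tilde f}(P\|Q)=D_f(Q\|P)$.

**Definition 2.** The *$\alpha$-divergence* is the $f$-divergence generated by
$$f_\alpha(t):=\frac{t^\alpha-1}{\alpha(\alpha-1)}\quad(\alpha\ne0,1),\qquad f_0(t):=-\log t,\qquad f_1(t):=t\log t .$$
Up to constant factors, $\alpha=\frac12,1,2$ give the squared Hellinger distance, the relative entropy and the chi-squared divergence.

**Definition 3.** Let $\mathcal P_N$ be the set of pairs supported on a common set of at most $N$ points. The *$(m,n)$-moments* of $(P,Q)$ are the moments of $P$ up to order $2m$ and those of $Q$ up to order $2n$. When they are finite, $\mathcal M_{m,n}(P,Q)$ is the set of pairs with the same $(m,n)$-moments, except that the two top moments, of orders $2m$ and $2n$, may be smaller.

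The set $\mathcal M_{m,n}(P,Q)$ is weakly compact. A sequence of pairs whose $(m,n)$-moments converge to those of $(P,Q)$ is tight, and its weak limit points lie in this set.

**Definition 4.** The divergence $D_f$ satisfies the *lower bound condition* $L(m,n)$ if, for every pair $(P,Q)$ with finite $(m,n)$-moments, there are pairs $(P_l,Q_l)\in\mathcal P_{m+n}$ whose $(m,n)$-moments converge to those of $(P,Q)$ and which satisfy
$$\limsup_{l\to\infty}D_f(P_l\|Q_l)\le D_f(P\|Q).$$

Thus $L(n,n)$ concerns $k=2n$ moments of each measure and $k$ points.

For distinct means, the 2-point pair with given means and variances is unique, and its weights depend continuously on them [3, Lemma 1]. For such data, $L(1,1)$ is therefore exactly the condition of [3]. The limit is needed even for $k=2$, since no 2-point pair has equal means and different variances.

### B. Main results

**Theorem 1.** *For a non-affine convex function $f$ with $f(1)=0$, the following are equivalent.*

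a) *$D_f$ satisfies $L(n,n)$ for every $n\ge1$.*

b) *$D_f$ satisfies $L(m,n)$ for all $m,n\ge1$.*

c) *$f(t)=c\,f_\alpha(t)+c'(t-1)$ for some $\alpha\in[0,1]$, $c>0$ and $c'\in\mathbb R$.*

*Proof.* See Subsection II-D.

**Remark 1.** The number $m+n$ cannot be reduced for any $f$. Let $P$ have $m$ atoms, and let $Q$ have $n$ other atoms. Integrating the squares of the polynomials that vanish on their supports shows that $\mathcal M_{m,n}(P,Q)=\{(P,Q)\}$. In the other direction, Richter's theorem [13] preserves the moments and any finite value of $D_f$ with $2m+2n+3$ points.

The extremal pairs in case c) can be described more precisely.

**Proposition 1.** *Let $f=f_\alpha$ with $\alpha\in[0,1]$. Let $(P,Q)$ have finite $(m,n)$-moments, where $P$ has more than $m$ support points and $Q$ has more than $n$. Let $I$ be the infimum of $D_f$ over the pairs with exactly these moments.*

a) *$I$ is the minimum of $D_f$ on $\mathcal M_{m,n}(P,Q)$. There is a sequence in $\mathcal P_{m+n}$ whose $(m,n)$-moments converge to those of $(P,Q)$ and whose divergences converge to $I$.*

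b) *If $I>0$, the minimizer in $\mathcal M_{m,n}(P,Q)$ is unique and belongs to $\mathcal P_{m+n}$. Either it has exactly the prescribed moments, or it belongs to $\mathcal P_{m+n-1}$.*

*Proof.* See Subsection II-D.

### C. Examples

a) *The chi-squared divergence can need seven points for six moments.* Let
$$\phi_*(x):=x^6-20x^4-29x^2+12,\qquad g(x):=48x^3-12x .$$
Then $\phi_*$ is even, $g$ is odd, and
$$\phi_*+g=(x-1)^2(x-2)^2(x^2+6x+3).$$
Hence $\phi_*+|g|\ge0$, with equality exactly at $\pm1,\pm2$, where $\phi_*<0$. At the zeros $0,\pm\frac12$ of $g$, we have $\phi_*>0$. It follows that
$$g^2\ge\big(\min\{\phi_*,0\}\big)^2,\quad\text{with equality exactly on } Y:=\{0,\pm\tfrac12,\pm1,\pm2\}.\tag{1}$$

Let $Q$ be uniform on $Y$, and let $P(\pm1)=\frac1{22}$ and $P(\pm2)=\frac{10}{22}$. Then $P=|g|Q/c$ with $c=792/7$. Consider the identity
$$\frac{p^2}{q}+\frac{2p\phi_*}{c}+\frac{qg^2}{c^2}=\frac{(p-q|g|/c)^2}{q}+\frac{2p(\phi_*+|g|)}{c}.$$
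Integrating it shows that $(P,Q)$ minimizes the chi-squared divergence on $\mathcal M_{3,3}(P,Q)$. It also shows that every minimizer lives on $Y$ and has the same top moments. The moments of orders $0,\dots,6$ determine a measure on $Y$. So the minimizer is unique, and $L(3,3)$ fails.

b) For the Jensen–Shannon divergence, the Jeffreys divergence and the triangular discrimination, $f''(t)$ is proportional to
$$\frac1{t(1+t)},\qquad \frac1t+\frac1{t^2},\qquad \frac1{(1+t)^3},$$
respectively. Their generators are operator convex, so they satisfy the original condition [5]. None of these three functions is a power of $t$. By Theorem 1, each divergence fails $L(n,n)$ for some $n$. The same is true of the sum of the squared Hellinger distance and the relative entropy, although each summand satisfies every $L(n,n)$.

### D. Proofs

Define
$$F(u):=\sup_{t>0}\{-tu-f(t)\},\qquad u_0:=-\lim_{t\to\infty}\frac{f(t)}t\in[-\infty,\infty).$$
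Define $\tilde F$ and $v_0$ from $\tilde f$ in the same way. Then $v_0=\inf F$ and $f(t)=\sup_u\{-tu-F(u)\}$. Moreover,
$$K:=\{(u,v):tu+v+f(t)\ge0\ \text{for all }t>0\}=\{v\ge F(u)\}=\{u\ge\tilde F(v)\}.$$

The function $F$ is finite, convex and nonincreasing on $(u_0,\infty)$. Its slopes tend to $0$ as $u\to\infty$. If $u_0=-\infty$, they tend to $-\infty$ as $u\to-\infty$.

For $(u,v)\in K$ and $p,q\ge0$, we have
$$qf(p/q)+pu+qv\ge0.\tag{2}$$
When $u>u_0$ and $(p,q)\ne(0,0)$, equality holds if and only if $q>0$, $v=F(u)$ and $-p/q\in\partial F(u)$.

We use the following consequence of $L(m,n)$, obtained by taking weak limits.

**Condition $W(m,n)$.** *For every finitely supported pair $(P,Q)$ with finite divergence, some pair in $\mathcal P_{m+n}\cap\mathcal M_{m,n}(P,Q)$ has divergence at most $D_f(P\|Q)$.*

Lemmas 1–6 show that Item a) of Theorem 1 implies $W(m,n)$ for all $m,n$. Lemmas 7–9 derive analytic continuation of $F$ from this.

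**Lemma 1.** *If $L(1,1)$ holds, then $f$ is differentiable at $1$.*

*Proof.* Put $\kappa:=f'(1+)-f'(1-)\ge0$. Let $Q$ be uniform on $\{-1,0,1\}$, and let $P=Q+\epsilon(\delta_1-\delta_{-1})$. Then $D_f(P\|Q)=\kappa\epsilon+o(\epsilon)$ as $\epsilon\downarrow0$.

The 2-point pair with the same means and variances lives on $\pm\sqrt{2/3}$. Its first measure has weights $\frac12\pm\epsilon\sqrt{3/2}$, and its second is uniform. Its divergence is $\sqrt{3/2}\,\kappa\epsilon+o(\epsilon)$. Hence $\kappa=0$. ∎

In the remaining lemmas, $f$ is differentiable at $1$, and $u_1:=-f'(1)\ge u_0$. The subgradients of $F$ are less than $-1$ to the left of $u_1$, and greater than $-1$ to the right.

**Lemma 2.** *Let $m<n$, and assume $L(n,n)$. Then either $W(m,n)$ holds, or $u_0=-\infty$ and $F(u)=O(|u|^{n/(m+1)})$ as $u\to-\infty$.*

*Proof.* Suppose that the second alternative fails, and put $d:=n-m$. We first find sequences $\theta\to0$ and $R\to\infty$ such that $p:=\theta^{-1}R^{-2m-2}$ and $q:=\theta R^{-2n}$ satisfy
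$$pR^{2m}\to0,\qquad qf(p/q)\to0.\tag{3}$$

If $d=1$, then $p/q=\theta^{-2}$, and it suffices to let $R$ grow fast enough.

If $d\ge2$, put $\gamma:=n/(d-1)$. A bound $f(t)\ge ct^\gamma-C$ with $c>0$ would give the second alternative. Hence $f(t)/t^\gamma\to0$ along some sequence $t\to\infty$. Take $R=(\theta^2t)^{1/(2d-2)}$. Then $p/q=t$ and $qf(p/q)=\theta^{1-2\gamma}f(t)/t^\gamma$. So (3) holds if $\theta\to0$ slowly enough.

Now let $(P,Q)$ be finitely supported with finite divergence, and set
$$P_R:=(1-dp)P+p\sum_{i=1}^d\delta_{iR},\qquad Q_R:=(1-dq)Q+q\sum_{i=1}^d\delta_{iR}.$$
Their $(m,n)$-moments and divergences converge to those of $(P,Q)$. By $L(n,n)$, there are pairs $(P_R',Q_R')\in\mathcal P_{2n}$ whose $(n,n)$-moments differ from those of $(P_R,Q_R)$ by $o(1)$, and whose divergences are at most $D_f(P\|Q)+o(1)$. Pass to a subsequence along which each of the $2n$ points either converges or escapes to infinity.

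Suppose that fewer than $d$ points escape. Choose a polynomial $r_R$ of degree at most $d-1$, with coefficient vector of norm one, such that $r_R(x/R)$ vanishes at the escaping points. The polynomial $x^{2m+2}r_R(x/R)^2$ has degree at most $2n$ and bounded coefficients. Its $P_R'$-integral is bounded. But its $P_R$-integral is at least $\theta^{-1}\sum_{i=1}^d r_R(i)^2$, which tends to infinity. This is a contradiction.

Thus at least $d$ points escape. A weak limit of $(P_R',Q_R')$ lies in $\mathcal P_{m+n}\cap\mathcal M_{m,n}(P,Q)$, and lower semicontinuity completes the proof. ∎

**Lemma 3.** *Assume $W(m,n)$. Let $\phi,\psi$ be polynomials of degrees $2m,2n$ with positive leading coefficients. Suppose that $\phi>u_0$ and $\psi\ge F\circ\phi$ on $\mathbb R$, and let $Z:=\{\psi=F\circ\phi\}$.*

a) *Let $(P,Q)$ be a finitely supported pair on $Z$, with $Q(x)>0$ and $-P(x)/Q(x)\in\partial F(\phi(x))$ at each of its points. Then some pair on at most $m+n$ points of $Z$ satisfies the same conditions and has exactly the same $(m,n)$-moments.*

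b) *Suppose that $n>m$, that $F$ is differentiable, and that $Z$ is finite. If $\phi$ takes values on both sides of $u_1$ on $Z$, then $|Z|\le m+n$.*

*Proof.* a) Take $(P',Q')$ from $W(m,n)$. By (2),
$$D_f(P'\|Q')\ge-\!\int\!\phi\,dP'-\!\int\!\psi\,dQ'\ge-\!\int\!\phi\,dP-\!\int\!\psi\,dQ=D_f(P\|Q).$$
Both inequalities must be equalities. The first gives the conditions at the points of $(P',Q')$. The second gives equality of the top moments.

b) Put $\tau:=-F'\circ\phi$. Suppose that $Z$ contains a set $S_0$ of $m+n+1$ points. We choose it so that $\tau-1$ takes both signs on $S_0$. The positive measures $Q$ on $S_0$ with $\int(\tau-1)\,dQ=0$ form a cone of dimension $m+n$. Since $|S_0|\le2n+1$, their moment vectors of orders $0,\dots,2n$ also form a cone of dimension $m+n$.

Apply a) to $(\tau Q,Q)$ after normalization. It shows that this moment cone is covered by the corresponding cones of the finitely many sets $S\subset Z$ with $|S|=m+n$. Now $\tau=1$ only where $\phi=u_1$, which happens at no more than $2m<m+n$ points. So the linear relation is nontrivial on each $S$, and each covering cone has dimension at most $m+n-1$. This is impossible. ∎

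The next lemma is a form of the classical duality in [9], [10]. We say that $\psi\ge G$ *touches* $G$ at $x$ if $\psi(x)=G(x)$.

**Lemma 4.** *Let $X\subset\mathbb R$ be closed and contain a half-line. Let $G$ be continuous on $X$, with $G(x)=o(x^{2j})$ at infinity. For distinct interior points $x_1,\dots,x_j$ of $X$ and small $\eta>0$, put*
$$\mu_\eta:=\tfrac12(\delta_{x_1-\eta}+\delta_{x_1+\eta})+\sum_{i=2}^j\delta_{x_i}.$$
*Let $\Psi_\eta(G)$ be the set of minimizers of $\int\psi\,d\mu_\eta$ among polynomials of degree at most $2j$ with $\psi\ge G$ on $X$. This set is nonempty, compact and convex, and every $\psi$ in it has the following properties.*

a) *It touches $G$ at points $x_1',\dots,x_j'$, where $x_i'\to x_i$ as $\eta\to0$, uniformly in $G$ and $\psi$.*

b) *Its coefficient $c$ of $x^{2j}$ is nonnegative. If $c>0$, it touches $G$ at $j+1$ or more points. If also $j=1$, it touches $G$ on both sides of $x_1$.*

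*Proof.* A polynomial of degree at most $2j$ that is nonnegative on $X$ and has zero $\mu_\eta$-integral has $j+1$ double zeros, so it vanishes. Hence the moment vector of $\mu_\eta$ is interior to the cone of moment vectors of measures on $X$. It also follows that the sublevel sets of the minimization problem are compact.

Maximize $\int G\,d\mu$ over measures on $X$ with the moments of $\mu_\eta$ up to order $2j$, allowing the top moment to be smaller. By weak compactness and uniform integrability, there is a maximizer $\mu$. The maximum is a concave, positively homogeneous function of the moment vector. A supergradient at our interior point is a polynomial $\psi\ge G$ with $\int\psi\,d\mu_\eta=\int G\,d\mu$.

Every polynomial majorant has $c\ge0$, by the growth of $G$. It therefore satisfies
$$\int\psi\,d\mu_\eta\ge\int\psi\,d\mu\ge\int G\,d\mu .$$
So $\Psi_\eta(G)$ is nonempty, and both inequalities are equalities for its elements. Each element touches $G$ on the support of $\mu$. If $c>0$, the top moments of $\mu$ and $\mu_\eta$ agree.

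Put $\omega(x):=\prod_i(x-x_i)$. We have $\int\omega^2d\mu\le\int\omega^2d\mu_\eta\to0$. Together with the lower moments, this forces $\mu\to\sum_i\delta_{x_i}$, whatever $G$ is. This proves a).

If all the moments agree, then $\int r^2d\mu>0$ for every nonzero polynomial $r$ of degree at most $j$. So $\mu$ has at least $j+1$ support points. For $j=1$, its mean is $x_1$. This proves b). ∎

**Lemma 5.** *Assume $W(1,2j)$. Let $u_0<a<x_1<\dots<x_j$, where either $x_1<u_1<x_j$, or $j=1$ and $x_1=u_1$. Then $F$ is differentiable at each $x_i$. Let $H$ be the polynomial of degree less than $2j$ that agrees with $F$ to first order at these points. Put $\omega(u):=\prod_i(u-x_i)$ and $S:=(F-H)/\omega^2$. Then*
$$S(u)\le\max\{0,S(a)\}\qquad\text{for } u\ge a,\ u\notin\{x_1,\dots,x_j\}.\tag{4}$$

*Proof.* Apply Lemma 4 to $F$ on $[a,\infty)$, and take $r\in\Psi_\eta(F)$ with $\eta$ small. We claim that $\deg r=2j$ implies $r(a)=F(a)$.

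Otherwise, the set $Z_0$ where $r$ touches $F$ is a compact subset of $(a,\infty)$. By Lemma 4, it contains points $z_0<\dots<z_j$ with
$$z_0=\min Z_0<u_1<\max Z_0=z_j .$$
A convex function is differentiable wherever a polynomial touches it from above in the interior. Put $t_i:=-F'(z_i)$. Since $t_0>1>t_j$, there are $q_i>0$ with $\sum q_i=\sum t_iq_i=1$.

Let $\phi(x):=x^2+a$ and $\psi:=r\circ\phi$. Let $Q$ and $P$ give masses $q_i/2$ and $t_iq_i/2$, respectively, to each of the two points $\pm\sqrt{z_i-a}$. Lemma 3a) gives a measure $Q'$ on at most $2j+1$ points of $\phi^{-1}(Z_0)$, with the same moments as $Q$ up to order $4j$.

The polynomial
$$(\phi-z_0)(z_j-\phi)\prod_{0<i<j}(\phi-z_i)^2$$
has degree $4j$, is nonnegative on $\phi^{-1}(Z_0)$, and has zero $Q$-integral. Thus $Q'$ lives on the $2j+2$ atoms of $Q$. Since $4j\ge2j+1$, the moments force $Q'=Q$. This contradiction proves the claim.

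By Lemma 4a), $r=H_\eta+c_\eta\omega_\eta^2$, where $H_\eta$ and $\omega_\eta$ are formed from the points $x_i'$. By the claim, $c_\eta=0$ or $r(a)=F(a)$. Since $F$ is locally Lipschitz, $r$ stays bounded as $\eta\to0$. A limit point majorizes $F$ on $[a,\infty)$ and touches it at each $x_i$. Therefore $F$ is differentiable there, and the limit is $H+c\omega^2$ with $c=0$ or $c=S(a)$. This gives (4). ∎

**Lemma 6.** *If $L(n,n)$ holds for every $n$, then $W(m,n)$ holds for all $m,n$.*

*Proof.* By symmetry between $f$ and $\tilde f$, we only need $m<n$. By Lemma 2, it suffices to assume $u_0=-\infty$ and prove that $F$ is not polynomially bounded at $-\infty$.

*Step 1: at least quadratic growth.* Since $F(u)/|u|\to\infty$ as $u\to-\infty$, Lemma 2 gives $W(1,2)$. Use Lemma 5 with $j=1$. The function $S$ is positive on $(-\infty,u_1)$, and (4) shows that it is nonincreasing there. Hence
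$$\kappa:=\lim_{u\to-\infty}F(u)/u^2$$
exists in $(0,\infty]$.

*Step 2: $\kappa=\infty$.* Suppose that $\kappa<\infty$. We perturb Example a). As $T\to\infty$, the functions
$$G_T:=\frac{F(T\phi_*)}{\kappa T^2}$$
converge locally uniformly to $G:=(\min\{\phi_*,0\})^2$. Since $\phi_*>0$ outside a compact set and $F$ is nonincreasing, we also have $G_T\le G+o(1)$ uniformly on $\mathbb R$.

Let $\ell_1,\dots,\ell_7$ be the Lagrange polynomials of the set $Y$ in (1). Choose small open intervals $U_i$ around its points, with disjoint closures, such that on $\overline U_i$ we have $\phi_*\ne0$ and
$$\sum_l|\ell_l-\delta_{il}|\le\tfrac1{10}.\tag{5}$$
For $s\in[-\delta,\delta]^7$, put $\psi_s:=g^2+\sum_i s_i\ell_i$. By (1), we can fix $\delta>0$ so small that $\psi_s-G\ge c(1+x^6)$ outside $\bigcup U_i$, for some $c>0$.

The minimum of $\psi_s-G$ on $\overline U_i$ is at least $\frac9{10}\delta$ when $s_i=\delta$, and at most $-\delta$ when $s_i=-\delta$. For large $T$, the Poincaré–Miranda theorem therefore gives an $s$ with $\min_{\overline U_i}(\psi_s-G_T)=0$ for all $i$. Lemma 3a) applies to $(T\phi_*,\kappa T^2\psi_s)$ with $m=n=3$. Its set $Z$ lies in $\bigcup\overline U_i$ and contains a point $z_i$ of each interval.

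Choose $t_i\in-\partial F(T\phi_*(z_i))$. Then $t_i\to\infty$ at the four outer points, and $t_i\to0$ at the three inner points. Hence there is a pair with $P(z_i)=t_iQ(z_i)$ for which $P$ gives mass $\frac14+o(1)$ to each outer point and $Q$ gives mass $\frac13+o(1)$ to each inner point.

By (5), for large $T$ and each $i$, one of $\int\ell_i\,dP$ and $\int\ell_i\,dQ$ exceeds $\frac1{10}$. A pair on six points of $Z$ misses some $\overline U_i$, and both of its integrals of $\ell_i$ are then at most $\frac1{10}$. This contradicts Lemma 3a).

*Step 3: faster growth.* Suppose that $W(1,2j)$ holds for some $j\ge2$. By Lemma 5, $F$ is differentiable, with $F'(u_1)=-1$. Since $F'(\infty)=0$, it is not a polynomial on $(u_1,\infty)$.

Fix $x_1<\dots<x_{j-1}<u_1$. The quotient $S$ formed from these $j-1$ points then has a nonzero derivative at some $x_j>u_1$. This derivative is the coefficient of $u^{2j-1}$ in the polynomial $H$ formed from all $j$ points.

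So $H$ has odd degree at least $3$. As $F$ has an affine minorant, $F>H$ somewhere. By (4), $S(a)$ is bounded below by a positive constant as $a\to-\infty$. Hence
$$\liminf_{u\to-\infty}F(u)/u^{2j}>0 .$$
Since $2j>j+1$, Lemma 2 now gives $W(1,2j+2)$. Step 2 and Lemma 2 give $W(1,4)$, so induction completes the proof. ∎

The next lemma turns one-sided inequalities into bounds on coefficients. Let $G$ be a function on $[-3,3]$, and let $x_1,x_2,\ldots\in[-1,1]$. Assume either that the $x_i$ are distinct and $G$ is differentiable at them, or that all $x_i=0$ and $G$ is smooth near $0$. With $(z_0,z_1,\dots):=(x_1,x_1,x_2,x_2,\dots)$, put
$$a_\nu:=G[z_0,\dots,z_\nu],\qquad \pi_\nu(x):=\prod_{i<\nu}(x-z_i),\qquad B_j:=\max\{|a_0|,\dots,|a_{2j-1}|,\,a_{2j}\}.$$
Here the $a_\nu$ are divided differences; in the second case they are the Taylor coefficients at $0$. Note that the last entry of $B_j$ has no absolute value.

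**Lemma 7.** *Let $\psi=\sum_{\nu<2j}a_\nu\pi_\nu+c\,\pi_{2j}$ with $c\ge0$. Suppose that*

- *$\psi\ge G$ and $|G|\le N$ on $[-3,3]$;*
- *$B_{j-1}\le N$;*
- *either $c=0$, or $\psi(w)\le N\pi_{2j}(w)$ for some real $w$ with $|w|\ge34$.*

*Then $B_j\le40N$, and $\psi(w)\le4N\pi_{2j}(w)$ for every real $w$ with $|w|\ge34$.*

*Proof.* Put $b:=\max_{\nu<2j}|a_\nu|$. For $|w|\ge34$,
$$\Big|\frac{\psi(w)}{\pi_{2j}(w)}-c\Big|\le b\sum_{i\ge1}33^{-i}=\frac b{32}.\tag{6}$$
Hence $c\le N+b/32$.

At $x=\pm3$, we have $2\le|x-z_i|\le4$. Choose the sign so that $a_{2j-1}(x-x_j)\le-2|a_{2j-1}|$, and divide $\psi(x)\ge-N$ by $\pi_{2j-2}(x)\ge1$. The terms with $\nu<2j-2$ contribute at most $N$. Therefore
$$2|a_{2j-1}|-a_{2j-2}\le16c+2N .$$
Since $a_{2j-2}\le N$, this gives $2|a_{2j-1}|+|a_{2j-2}|\le16c+4N$. Thus $b\le16c+4N\le20N+b/2$, so $b\le40N$ and $c\le9N/4$.

The inequality $\psi\ge G$ near $x_{j+1}$ gives $a_{2j}\le c$. The last assertion follows from (6). ∎

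**Lemma 8.** *Assume $W(m,n)$ for all $m,n$. Then $F$ is a real-analytic, strictly convex, decreasing bijection of $(u_0,\infty)$ onto $(v_0,\infty)$. Its inverse is $\tilde F$, which has the same properties, and $u_1>u_0$. If $u_0=-\infty$, then $F$ extends to an entire function.*

*Proof.* Suppose first that $f$ is not affine on $[1,\infty)$, that is, $u_1>u_0$. By Lemma 5, $F$ is differentiable on $(u_0,\infty)$.

Fix $u$ and $\rho>0$ with $u-34\rho>u_0$. Choose $a,b_1,b_2$ such that
$$u_0<a<b_1<\min\{u-34\rho,u_1\},\qquad b_2>\max\{u+3\rho,u_1\}.$$
Let $S_0$ be the quotient of Lemma 5 formed from $b_1,b_2$. Put $G(x):=S_0(u+\rho x)$ and $w:=(a-u)/\rho<-34$. Take a dense sequence of distinct points $x_i\in[-\frac1{20},\frac1{20}]$.

Apply Lemma 5 to the points $b_1,b_2,u+\rho x_1,\dots,u+\rho x_j$. It gives a polynomial $\psi$ of the form in Lemma 7, with $\psi\ge G$ on $[-3,3]$, and with $c=0$ or $\psi(w)=G(w)$. Let $N_0$ bound $|G|$ on $[-3,3]\cup\{w\}$. By Lemma 7 and induction, $B_j\le40^jN_0$. Hence $a_\nu=O(7^\nu)$.

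Since $7(\frac1{15}+\frac1{20})<1$, the series $\sum a_\nu\pi_\nu(z)$ converges uniformly on the complex disc $|z|\le\frac1{15}$. Its sum agrees with $G$ at every $x_i$, and so on $[-\frac1{20},\frac1{20}]$. Thus $F$ is analytic at $u$, with radius of convergence at least $\rho/15$. If $u_0=-\infty$, then $\rho$ is arbitrary, so $F$ extends to an entire function.

Because $F'(u_1)=-1$ and $F'(\infty)=0$, the analytic convex function $F$ is strictly convex and strictly decreasing. In particular $f'(1)=F(u_1)>v_0=-f(0)$, so $f$ is not affine on $(0,1]$. The argument therefore applies to $\tilde f$ as well.

A non-affine $f$ that is differentiable at $1$ is non-affine on at least one side of $1$. By symmetry, the conclusions above always hold for both $F$ and $\tilde F$.

Finally, if $F(u_0+)$ were finite, then $u_0$ would be finite and $\tilde F$ would be constant on $[F(u_0+),\infty)$. This is impossible. So $F$ is onto, and the description of $K$ gives $\tilde F=F^{-1}$. ∎

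For finite $u_0$, we need analytic continuation in the coordinate $\log(u-u_0)$. We compose $F$ with a polynomial that has $m$ minima close to $u_0$, which creates $m$ peaks. If a majorant of degree $2j$ touched every peak and $j+1$ other points, it would violate Lemma 3b). We adjust the heights of the peaks to turn this obstruction into the hypothesis of Lemma 7.

**Lemma 9.** *Assume $W(m,n)$ for all $m,n$. If $u_0$ is finite, then $y\mapsto F(u_0+e^y)$ extends to an entire function.*

*Proof.* Fix $m\ge2$ and distinct points $w_1,\dots,w_m\in(35,36)$. Let $\chi_i$ be the polynomial of degree at most $m+1$ that is divisible by $x^2$ and satisfies
$$\chi_i(w_i)=m,\qquad \chi_i(w_l)=-1\quad(l\ne i).$$
Choose open intervals $U_i\ni w_i$ with disjoint closures in $(35,36)$, such that on $\overline U_i$ we have $\sum_l\chi_l>0$, and $\chi_l<0$ for $l\ne i$. Put $U:=\bigcup U_i$ and $X:=\mathbb R\setminus U$. For $\epsilon\in[0,\delta]^m$, define
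$$\phi_\epsilon(x):=u_0+(u_1-u_0)\prod_i\Big(1-\frac x{w_i}\Big)^2+\sum_i\epsilon_i\chi_i(x),\qquad G_\epsilon:=F\circ\phi_\epsilon .$$

Fix $\delta>0$ so small that, for all such $\epsilon$, the following hold.

- On $X$, we have $\phi_\epsilon-u_0\ge\frac12(\phi_0-u_0)$.
- The function $\lambda_\epsilon:=\log\frac{\phi_\epsilon-u_0}{u_1-u_0}$ is holomorphic near the disc $|z|\le2$, and $\operatorname{Re}\lambda_\epsilon'<0$ there.

The second requirement can be met because $\lambda_0'(z)=2\sum_i(z-w_i)^{-1}$. Note that $\phi_\epsilon(0)=u_1$ and $\lambda_\epsilon'(0)\le-m/18$.

Let $M$ bound $|G_\epsilon|$ on $[-3,3]\cup\partial U$ for all $\epsilon$. Since $F$ is Lipschitz away from $u_0$, on $X$ we have
$$|G_\epsilon|\le C(1+x^{2m}),\qquad |G_\epsilon-G_{\epsilon'}|\le C|\epsilon-\epsilon'|(1+x^{2m}),\tag{7}$$
where $|\cdot|$ denotes the $\ell^1$ norm on parameters.

Call $\epsilon$ *admissible* if $\phi_\epsilon>u_0$ on $\mathbb R$. The vector $(\delta,\dots,\delta)$ is admissible, and every admissible vector has positive coordinates. The signs of the $\chi_l$ give
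$$\phi_\epsilon\ge\phi_{\epsilon'}\ \text{ on }\overline U_i\qquad\text{if }\epsilon\le\epsilon'\text{ coordinatewise and }\epsilon_i=\epsilon_i'.\tag{8}$$
Write $a_\nu(\epsilon)$ and $B_j(\epsilon)$ for the quantities of Lemma 7, formed from $G_\epsilon$ with all $x_i=0$.

*Step 1: adjusting the peaks.* Let $j>m$, and let $\epsilon'$ be admissible. We claim that there are an admissible $\epsilon\le\epsilon'$ and a number $c\ge0$ such that $\psi:=\sum_{\nu<2j}a_\nu(\epsilon)x^\nu+cx^{2j}$ satisfies

(i) $\psi\ge G_\epsilon$ on $[-3,3]$;

(ii) $G_\epsilon\le\max\{\psi,G_{\epsilon'}\}$ on $\overline U$;

(iii) $c=0$, or $\psi(w)\le\max\{M,G_{\epsilon'}(w)\}$ for some $w\in\overline U$.

Choose points $x_1<\dots<x_j$ near $0$, with $x_1<0<x_j$. Apply Lemma 4 on $X$ with a small $\eta$. By (7), the sets $\Psi_\eta(G_\epsilon)$ lie in one compact convex set $\mathcal C$, and the minimum value is continuous in $\epsilon$. Hence $\epsilon\mapsto\Psi_\eta(G_\epsilon)$ has closed graph.

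The function
$$\sigma(u,v):=\inf_{t>0}\frac{tu+v+f(t)}{1+t}$$
is finite and Lipschitz on $\mathbb R^2$. It is negative outside $K$, zero on $\partial K$, and positive in the interior of $K$. By Lemma 8, $\partial K$ is the graph of $F$ over $(u_0,\infty)$. Put
$$\Phi_i(\epsilon,\psi):=\min_{x\in\overline U_i}\sigma\big(\phi_\epsilon(x),\psi(x)\big).$$

Let $\Pi$ be the coordinatewise projection onto the box $\prod_i[0,\epsilon_i']$. By Kakutani's theorem, the correspondence
$$(\epsilon,\psi)\longmapsto\big\{\Pi\big(\epsilon-\Phi(\epsilon,\psi)\big)\big\}\times\Psi_\eta(G_\epsilon)$$
has a fixed point in the product of this box and $\mathcal C$.

If $\epsilon_i=0$, then $\phi_\epsilon(w_i)\le u_0$ and so $\Phi_i<0$, which is impossible at a fixed point. For each $i$, there remain two cases.

- $\Phi_i=0$. Then $\phi_\epsilon>u_0$ and $\psi\ge G_\epsilon$ on $\overline U_i$, and $\psi$ touches $G_\epsilon$ there.
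- $\Phi_i<0$ and $\epsilon_i=\epsilon_i'$. By (8), $G_\epsilon\le G_{\epsilon'}$ on $\overline U_i$. Also $\psi<G_\epsilon$ somewhere in $\overline U_i$.

Thus $\epsilon$ is admissible, and this $\psi$ satisfies (i) and (ii).

Let $c$ be its coefficient of $x^{2j}$, and suppose that (iii) fails. Then $c>0$, every $i$ is in the first case, and $\psi>G_\epsilon$ on $\partial U$. So $\psi\ge G_\epsilon$ on $\mathbb R$, and $\psi$ touches $G_\epsilon$ inside every $U_i$. By Lemma 4, it also touches $G_\epsilon$ at $j+1$ points of $X$. These include points near $0$ on both sides, at which $\phi_\epsilon-u_1$ has opposite signs.

The function $\psi-G_\epsilon$ is real-analytic and tends to $+\infty$ at both ends, so it has finitely many zeros. We have found $m+j+1$ of them, contrary to Lemma 3b). Hence (iii) holds.

Now let the $x_i$ tend to $0$, with $\eta$ so small that the points $x_i'$ also tend to $0$. Along a subsequence, $\epsilon$ converges. The Hermite interpolant at the $x_i'$ then converges to the Taylor polynomial at $0$. By (iii), $c$ is bounded, so we may assume that it converges too. By (ii), $G_\epsilon$ stays bounded above on $\overline U$. Since $F(u_0+)=\infty$, the limiting $\epsilon$ is admissible. Conditions (i)–(iii) pass to the limit, which proves the claim.

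*Step 2: dependence on $\epsilon$.* Near $0$, we have
$$\frac{\partial G_\epsilon}{\partial\epsilon_i}=\frac{\chi_i}{\phi_\epsilon'}\,G_\epsilon' .$$
The factor $\chi_i/\phi_\epsilon'$ is holomorphic and uniformly bounded on $|z|\le2$, and it vanishes to at least second order at $0$. Comparing Taylor coefficients gives
$$\Big|\frac{\partial a_\nu}{\partial\epsilon_i}\Big|\le C\nu\max_{l<\nu}|a_l| .$$
For $\nu\le2j$, the right side is at most $2CjB_j$. By Gronwall's inequality along a segment,
$$B_j(\epsilon)\le e^{C_1j|\epsilon-\epsilon'|}B_j(\epsilon')\qquad(j\ge1),\tag{9}$$
where $C_1$ does not depend on $j$, $\epsilon$ or $\epsilon'$.

*Step 3: iteration.* Start from $\epsilon^{(m)}:=(\delta,\dots,\delta)$. For $j>m$, obtain $\epsilon^{(j)}\le\epsilon^{(j-1)}$ from Step 1, and put $\Delta_j:=|\epsilon^{(j)}-\epsilon^{(j-1)}|$.

Choose $N_m\ge M$ so large that the following inequalities hold for $j=m$:
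$$B_j(\epsilon^{(j)})\le N_j,\qquad G_{\epsilon^{(j)}}(w)\le N_jw^{2j}\quad(w\in\overline U).\tag{10}$$
Suppose that they hold for $j-1$. By (9), (i) and (iii), Lemma 7 applies with $N=e^{C_1j\Delta_j}N_{j-1}$. Together with (ii), it gives (10) with
$$N_j:=40\,e^{C_1j\Delta_j}N_{j-1}.$$

The sequence $\epsilon^{(j)}$ decreases to a limit $\epsilon^*$, so $\sum\Delta_j<\infty$. By Kronecker's lemma, $\sum_{i\le j}i\Delta_i=o(j)$. Using (9) once more, we obtain
$$B_j(\epsilon^*)\le e^{C_1j|\epsilon^{(j)}-\epsilon^*|}N_j=40^je^{o(j)}.$$
Thus the Taylor series of $G_{\epsilon^*}$ at $0$ converges on $|z|<\frac17$. This radius does not depend on $m$.

Near $0$, we have $G_{\epsilon^*}=h\circ\lambda_{\epsilon^*}$, where $h(y):=F\big(u_0+(u_1-u_0)e^y\big)$. Since $\operatorname{Re}\lambda_{\epsilon^*}'<0$, the map $\lambda_{\epsilon^*}$ is injective on the disc $|z|<\frac17$. By Koebe's one-quarter theorem, its image contains the disc about $0$ of radius $\frac14\cdot\frac17\cdot\frac m{18}$. The Taylor series of $h$ at $0$ therefore converges on that disc.

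As $m$ is arbitrary, this series is entire. It agrees with $h$ on $\mathbb R$, because $h$ is real-analytic. ∎

*Proof of Theorem 1.* Clearly b) implies a).

Assume a). By Lemmas 1 and 6, Lemmas 8 and 9 apply to both $f$ and $\tilde f$. Define
$$E(y):=\begin{cases}y,&u_0=-\infty,\\ u_0+e^y,&u_0>-\infty,\end{cases}$$
and define $\tilde E$ from $v_0$ in the same way. Then $F\circ E$ and $\tilde F\circ\tilde E$ extend to entire functions $h$ and $\tilde h$. The map $\Lambda:=\tilde E^{-1}\circ F\circ E$ is a decreasing bijection of $\mathbb R$, and
$$\tilde h\circ\Lambda=E.\tag{11}$$

We show that $\Lambda$ extends to an entire function. This is clear if $v_0=-\infty$. Otherwise $\Lambda=\log(h-v_0)$, and it suffices to show that $h-v_0$ has no complex zero.

Suppose that $y_0$ is a zero. The function $\Lambda$ continues analytically along every path that avoids the zeros, and (11) persists. By winding around $y_0$, its continuations take every value $w$ in a left half-plane, at points that tend to $y_0$ as $\operatorname{Re}w\to-\infty$. Hence $\tilde h(w)\to E(y_0)$ as $w\to-\infty$ along the real axis. But $\tilde h(w)=\tilde F(v_0+e^w)\to\infty$ by Lemma 8. This is a contradiction.

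By symmetry, $\Lambda^{-1}$ also extends to an entire function. By the identity theorem, the two extensions are inverse to each other. An injective entire function is affine, so $\Lambda(y)=\beta-\gamma y$ with $\gamma>0$.

Since $F$ is not affine, at least one of $u_0,v_0$ is finite. We recover $f$ from the relation $f'(t)=-u$ at $t=-F'(u)$.

| Endpoints | $F(u)$ | $f''(t)$, up to a positive factor |
|---|---|---|
| $u_0,v_0$ finite | $v_0+e^\beta(u-u_0)^{-\gamma}$ | $t^{\alpha-2}$, with $\alpha=\gamma/(1+\gamma)$ |
| $u_0=-\infty$ | $v_0+e^{\beta-\gamma u}$ | $t^{-1}$ |
| $v_0=-\infty$ | $\beta-\gamma\log(u-u_0)$ | $t^{-2}$ |

Since $f_\alpha''(t)=t^{\alpha-2}$, this proves c).

Finally, assume c). Given $(P,Q)$, mix both measures with the same Gaussian measure, using a small weight. By joint convexity, this does not increase the divergence. Proposition 1a) applies to the mixtures. Letting the weight tend to zero and taking a diagonal sequence proves b). ∎

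*Proof of Proposition 1.* The case $\alpha=0$ follows from $\alpha=1$ by exchanging $P$ and $Q$. For $0<\alpha<1$, we may replace $f_\alpha$ by $-t^\alpha$, which changes the divergence by an increasing affine map. Inequality (2) remains valid, and $K$ is the set where $\Gamma$ is defined and nonnegative, with
$$\Gamma(u,v):=\begin{cases}\alpha\log\dfrac u\alpha+(1-\alpha)\log\dfrac v{1-\alpha},&0<\alpha<1,\\[2mm] u+1+\log v,&\alpha=1.\end{cases}$$

A minimizer $(P^*,Q^*)$ on $\mathcal M_{m,n}(P,Q)$ exists by compactness. Extend the problem to finite positive measures, and regard its minimum as a function of the two moment vectors, including the total masses. This function is convex and positively homogeneous, and it is nonincreasing in the two top moments.

By the assumption on the supports, both given moment vectors are interior to their moment cones. An interior vector has a finitely supported representing measure that charges any prescribed finite set. So the minimum is finite near the given vectors, and the same holds for the infimum with exact moments.

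Take a subgradient at the given vectors, and write it as $(-\phi,-\psi)$. Here $\phi,\psi$ are polynomials of degrees at most $2m,2n$, with nonnegative coefficients of $x^{2m},x^{2n}$. Testing on $(p\delta_x,q\delta_x)$ shows that $(\phi(x),\psi(x))\in K$ for all $x$. By homogeneity, the minimum equals $-\int\phi\,dP-\int\psi\,dQ$.

Integrating (2), we see that every minimizer gives equality in (2) almost everywhere. It therefore lives on the zero set $Z$ of the nonnegative function $\Gamma(\phi,\psi)$. Moreover, if one of its top moments is smaller than prescribed, the corresponding top coefficient vanishes.

Suppose that $P^*\ne Q^*$. If $\Gamma(\phi,\psi)$ vanished identically, both polynomials would be constant. Equality in (2) would then force a constant likelihood ratio, and so $P^*=Q^*$. Hence the derivative of $\Gamma(\phi,\psi)$ has a nonzero numerator, namely
$$\alpha\phi'\psi+(1-\alpha)\phi\psi'\quad(0<\alpha<1),\qquad \phi'\psi+\psi'\quad(\alpha=1).$$

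This numerator has degree at most $2m+2n-1$. It vanishes at each point of $Z$ and, by Rolle's theorem, between consecutive points. Thus $|Z|\le m+n$. If a top moment is smaller than prescribed, the degree is at most $2m+2n-2$, and $|Z|\le m+n-1$.

Equality in (2) fixes a positive, finite likelihood ratio at each point of $Z$. Since $|Z|\le2\max\{m,n\}$, the moments that are prescribed exactly then determine all the weights. This proves b).

If $P^*=Q^*$, replace this measure by its Gaussian quadrature with at most $\max\{m,n\}\le m+n-1$ nodes [9]. The resulting pair is again a minimizer.

In all cases, we now have a minimizer that either belongs to $\mathcal P_{m+n}$ and has exact moments, or belongs to $\mathcal P_{m+n-1}$. The first case proves a) directly.

In the second case, let $A,B\ge0$ be the deficits in the top moments. Add one point $R$, with masses
$$AR^{-2m}+R^{-2m-2n}\qquad\text{and}\qquad BR^{-2n}+R^{-2m-2n},$$
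and normalize. As $R\to\infty$, the moments converge to the prescribed ones. The new point contributes $O(R^{-2}\log R)$ to the divergence. So we obtain a sequence in $\mathcal P_{m+n}$ whose divergences converge to the minimum.

The infimum with exact moments is convex and finite near the given moment vectors, and is therefore continuous there. It follows that $I$ equals the minimum, which proves a). ∎

## III. Open problems

Theorem 1 shows that every $f$-divergence outside Item c) fails the lower bound condition at some finite order. The proof gives no general bound on that order.

**Problem 1.** What is the smallest $n$ for which the Jensen–Shannon divergence fails $L(n,n)$?

By Remark 1, the number of points needed for $k$ moments lies between $k$ and $2k+3$.

**Problem 2.** For a given $f$ outside Item c), does this number exceed $(1+c)k$ for some $c>0$ and all large even $k$?
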